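# The noise threshold of inverse iteration in the noisy realization problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **De Moor proposed an inverse iteration for the unweighted least squares approximation of a real sequence by an impulse response of order $n$. We ask how much noise this algorithm tolerates. Let the data be $N$ samples of the impulse response of a stable system of order $n$, plus white noise whose Euclidean norm tends to $\epsilon>0$ as $N\to\infty$. The threshold is the smallest Hankel singular value $\sigma_n$ of the system. If $\epsilon<\sigma_n$, the optimum is locally attracting for large $N$, and we find the limiting rate. If $\epsilon>\sigma_n$ and $N$ is large, almost no starting point leads to any model with all poles in a given disk of radius less than one. Yet the optimum itself tends to the true system for every finite $\epsilon$. We also give an open set of $5\times2$ Hankel matrices on which the algorithm fails to converge from almost every start. Finally, we give a modification that is locally attracted to every nondegenerate local minimum, for every Hankel data matrix of full column rank.**

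*Keywords*— **Hankel singular values, structured Total Least Squares, Riemannian singular value decomposition, inverse iteration, realization theory.**

## I. Introduction

Fitting an impulse response of given order to noisy samples amounts to finding the nearest rank deficient Hankel matrix. De Moor [1], [2] wrote the optimality conditions as a singular value problem whose weighting matrices $D_u$ and $D_v$ depend on the singular vectors. It is now called the Riemannian SVD. To solve it, he alternates one step of inverse iteration with an update of the weights. Unlike those of Iterative Quadratic Maximum Likelihood (IQML), the fixed points of this algorithm are true stationary points.

Convergence is not proved in [1], and it was later posed as an open problem [3]. The heuristic argument of [1, Section III.B] treats the weights as eventually constant, and so predicts the rate of the ordinary power method.

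In this paper we ask a quantitative question: *how much noise does the algorithm tolerate, and does a longer record help?* For white noise, the total noise energy must stay below the square of the smallest Hankel singular value. With a small noise variance $s^2$, the optimum thus loses its stability after about $\sigma_n^2/s^2$ samples. A longer record does harm, and the constant weight argument gives no warning of this.

We know of no earlier convergence theorem or counterexample for this algorithm. IQML-like methods are compared in [4]. Convergence analyses exist for other iterations, notably Steiglitz-McBride [5] and the modified Prony algorithm [6]. Local rates for self-consistent field iterations, including the variation of the matrix with the eigenvector, are derived in [7]. These results do not cover De Moor's algorithm, which turns out to remember its previous iterate.

In Section II we linearize the algorithm for arbitrary data. The threshold is derived in Section III. Section IV treats three variations, the last of which removes the instability. Section V contains the counterexamples. Throughout, the data are real and the criterion is unweighted.

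## II. Inverse iteration and its linearization

### A. The algorithm

Let $A=(a_{i+j})$ be the $p\times q$ Hankel matrix of $a=(a_0,\dots,a_{N-1})$, where $q=n+1\ge2$ and $p=N-n$. We assume that $A$ has full column rank.

A real sequence $h$ is identified with the function $\sum h_tz^t$ on the unit circle, so that products are convolutions. The inner product of sequences is $\langle\cdot,\cdot\rangle$. With $\bar\phi(z)=\phi(1/z)$, we have $\langle h,\phi h'\rangle=\langle\bar\phi h,h'\rangle$. For $u,y,y'\in\mathbb R^p$ and $v,x,x'\in\mathbb R^q$, the matrices of [1] are given by
$$y^tAx=\langle a,yx\rangle,\qquad y^tD_vy'=\langle yv,y'v\rangle,\qquad x^tD_ux'=\langle ux,ux'\rangle. \tag{1}$$
The weights $D_u$ and $D_v$ are positive definite for nonzero $u$ and $v$.

Let $P_v$ be the orthogonal projection onto $\{yv:y\in\mathbb R^p\}$. The best approximation $b$ that obeys the recurrence $v$, and its cost $f(v)$, follow from
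$$l=D_v^{-1}Av,\qquad r=lv=P_va,\qquad b=a-r,\qquad f(v)=\|r\|^2>0 .$$
The zeros of $v(z)$ are the poles of the model. Half the gradient of $f$ is $A^tl-D_lv$, so $v$ is *stationary* when
$$A^tl=D_lv,\quad\text{that is,}\quad \langle b,lx\rangle=0\ \text{ for all }x\in\mathbb R^q. \tag{2}$$
With $\tau^2=f(v)$ and $u=l/\tau$, these are the equations of [1, Theorem 1].

Up to scalings, one pass of the algorithm of [1, Section III.A] solves
$$A^tu^{[k+1]}=D_{u^{[k]}}v^{[k]},\qquad Av^{[k+1]}=D_{v^{[k]}}u^{[k+1]}. \tag{3}$$
Only directions matter, and we say that the algorithm *converges* if the direction of $v^{[k]}$ does. Elimination of $u$ gives $v^{[k+1]}=\Psi(v^{[k-1]},v^{[k]})$ for $k\ge1$, where
$$\Psi(v_-,v)=(A^tD_v^{-1}A)^{-1}D_uv,\qquad u=D_{v_-}^{-1}Av. \tag{4}$$
The algorithm therefore iterates the real analytic map $F(v_-,v)=(v,\Psi(v_-,v))$ on pairs of directions.

If $\Psi(v,v)=\alpha v$, then $D_lv=\alpha A^tl$, and multiplication by $v^t$ gives $\alpha=1$. So the fixed points of $F$ are the pairs $(v,v)$ with $v$ stationary. We call such a $v$ *attracting* if all $2n$ eigenvalues of the Jacobian of $F$ have modulus less than one. We call it *unstable* if some eigenvalue has modulus greater than one.

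### B. The linearization

For any $v\neq0$, define the $p\times q$ matrix $E$ by
$$y^tEx=\langle yx,lv\rangle+\langle yv,lx\rangle, \tag{5}$$
and put
$$M=A^tD_v^{-1}A,\quad C=A^tD_v^{-1}E,\quad K=E^tD_v^{-1}E,\quad H=M-C-C^t+K-D_l .$$
At a stationary point, let
$$W=\{x:x^tD_lv=0\},\qquad \kappa=\max_{0\ne x\in W}\frac{x^tD_lx}{x^tMx}.$$
Each direction near $v$ has a unique representative $v+x$ with $x\in W$.

**Theorem 1 Inverse iteration as a momentum method**

*Let $v$ be stationary. The Hessian of $f$ at $v$ is $2H$, and to first order the errors $x^{[k]}\in W$ satisfy*
$$M(x^{[k+1]}-x^{[k]})=-Hx^{[k]}+K(x^{[k]}-x^{[k-1]}). \tag{6}$$
*The Jacobian eigenvalues are the zeros of the determinant of the form*
$$Q(\mu)=\mu^2M-\mu(M+K-H)+K=(\mu A-E)^tD_v^{-1}(\mu A-E)-\mu D_l \tag{7}$$
*restricted to $W$. Moreover:*

1. *If $H$ has a negative eigenvalue, then $v$ is unstable.*
2. *If $H$ is positive definite on $W$ and $\kappa<1/4$, then $v$ is attracting.*

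The number $\kappa$ is the rate that would apply with constant weights. Equation (6) describes something else: Polyak's heavy ball method [8], with a momentum coefficient $M^{-1}K$ that is dictated by the data. Nothing keeps this coefficient below one. We show in Section V that the constant $1/4$ is sharp.

**Proof of Theorem 1:**

*Step 1: Derivatives.* By (1), the derivative of $D_vl$ with respect to $v$, at fixed $l$, is $E$. The derivative of $D_uv$ with respect to $u$, at $u=l$, is $E^t$. Hence $l=D_v^{-1}Av$ has derivative $D_v^{-1}(A-E)$, and $A^tl-D_lv$ has derivative $(A-E)^tD_v^{-1}(A-E)-D_l=H$.

In (4), the variation of $u$ is $D_v^{-1}(Ax^{[k]}-Ex^{[k-1]})$. Differentiating $A^tD_v^{-1}A\,\Psi=D_uv$ at $\Psi=v$ then gives
$$Mx^{[k+1]}=D_lx^{[k]}+(C+C^t)x^{[k]}-Kx^{[k-1]}, \tag{8}$$
which is (6).

*Step 2: Restriction to $W$.* Put $c=D_lv$. From (2), $Ev=2D_vl$ and $E^tl=2c$, we find
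$$Mv=c,\qquad Cv=C^tv=2c,\qquad Kv=4c,\qquad Hv=0. \tag{9}$$
Multiplying (8) by $v^t$ shows that it preserves $W$. The rescaling into $v+W$ therefore has no first order effect. Since $W$ is orthogonal to $v$ for each of the forms in (8), the characteristic polynomial of the recursion on $W$ is a constant multiple of $\det Q(\mu)|_W$.

*Step 3: Instability.* For large real $\mu$, the form $Q(\mu)$ is positive definite. Hence, if $Q(\mu_0)$ takes a negative value on $W$ for some real $\mu_0$, there is a real eigenvalue larger than $\mu_0$. As $Q(1)=H$ and $Hv=0$, this proves statement 1.

*Step 4: Stability.* Each term in (5) is bounded by the mean of $|y||v||l||x|$ over the circle, hence by $\|yv\|\|lx\|$. Since $x^tKx=\max_{y\neq 0}(y^tEx)^2/\|yv\|^2$, we obtain
$$K\preceq4D_l. \tag{10}$$
So $\kappa<1/4$ implies $K\prec M$ on $W$.

Let $\mu_0$ be an eigenvalue, with $Q(\mu_0)x=0$ for a nonzero $x$ in the complexification of $W$. The real quadratic $x^*Q(\mu)x$ is positive at $\mu=1$ by assumption, and at $\mu=-1$ by (7). The product of its roots is $x^*Kx/x^*Mx\in[0,1)$. Both roots therefore lie in the open unit disk, and $\mu_0$ is one of them. □

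The next property turns instability into a global statement. The argument is of the kind used for saddle points in [9].

**Property 1: Unstable points are almost never reached**

*Suppose that $K$ is positive definite for at least one $v$, stationary or not. Then the starting points $(u^{[0]},v^{[0]})$ from which (3) converges to an unstable point have Lebesgue measure zero.*

*Proof:* In a chart around an unstable fixed point, let $J$ be the Jacobian. Let $U$ and $V$ be its invariant subspaces for $|\mu|>1$ and $|\mu|\le1$. For some $\eta>0$ and suitable norms, $J$ expands by at least $1+4\eta$ on $U$, and by at most $1+\eta$ on $V$. Use the maximum of the two norms, and take a closed ball on which $F-J$ has Lipschitz constant at most $\eta$.

Suppose that two orbits stay in this ball, and that their difference $\delta$ satisfies $\|\delta_U\|\ge\|\delta_V\|$. The next difference has $\|\delta'_U\|\ge(1+3\eta)\|\delta_U\|$ and $\|\delta'_V\|\le(1+2\eta)\|\delta_U\|$. Repetition forces $\delta=0$. The closed set of points whose orbit stays in the ball thus meets each translate of $U$ at most once, and is a null set.

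The interiors of countably many such balls cover all unstable fixed points. Every orbit that converges to an unstable point enters one of the corresponding null sets.

It remains to show that preimages of null sets are null, both under $F$ and under the first pass $(u,v)\mapsto(v,M^{-1}D_uv)$. An analytic map on a connected manifold has this property if its derivative is surjective at one point, since it is then surjective almost everywhere. At the given $v$, the derivative of $\Psi$ with respect to $v_-$, at $v_-=v$, is $-M^{-1}K$. The derivative of $M^{-1}D_uv$ with respect to $u$, at $u=l$, is $M^{-1}E^t$. Both are surjective. □

## III. The noise threshold

### A. Statement of the results

From now on $n$ is fixed and $N\to\infty$. Nonzero vectors $e=e^{(N)}\in\mathbb R^N$ are called *asymptotically white* if
$$\max_t|e_t|=o(\|e\|),\qquad \langle z^je,e\rangle=o(\|e\|^2)\quad\text{for each fixed }j\ge1 .$$
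By the strong law of large numbers, this holds almost surely for independent, identically distributed samples with zero mean and finite positive variance. It is unaffected by a scale factor that depends on $N$.

Let $d=(d_0,d_1,\dots)$ be the impulse response of a stable system of order exactly $n$. This means that $d$ is square summable and $\Gamma=(d_{i+j})_{i,j\ge0}$ has rank $n$. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_n$. Write $d^{(N)}$ for the first $N$ samples.

Fix any $\rho<1$ that exceeds the moduli of the poles of $d$. We call $v$ *damped* if it has degree $n$ and all its zeros lie in $|z|\le\rho$.

**Theorem 2 The threshold is the smallest Hankel singular value**

*Let $a=d^{(N)}+e$, where $e$ is asymptotically white and $\|e\|\to\epsilon\in(0,\infty)$. Put $\kappa_j=\epsilon^2/(\epsilon^2+\sigma_j^2)$.*

1. *For large $N$, the matrix $A$ has full column rank and all global minimizers of $f$ are damped. Along any sequence of damped stationary points, $\|b-d\|\to0$ and $\kappa\to\kappa_n$, and the Jacobian eigenvalues tend to the roots of*
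$$\mu^2-3\kappa_j\mu+2\kappa_j=0,\qquad j=1,\dots,n. \tag{11}$$
2. *If $\epsilon<\sigma_n$, all damped stationary points are attracting for large $N$. The spectral radius of their Jacobians tends to $\sqrt{2\kappa_n}$.*
3. *If $\epsilon>\sigma_n$, all damped stationary points are unstable for large $N$. The starting points from which (3) converges to any damped model then have measure zero.*

The true rate is thus $\sqrt{2\kappa_n}$, where constant weights would give $\kappa_n$. For $\epsilon=\sigma_n/10$, these numbers are about $0.14$ and $0.01$. Stability is lost when the constant weight argument still predicts that each pass halves the error.

Noise of fixed variance has $\|e\|\to\infty$. In that case $a=d^{(N)}+e$ is itself asymptotically white, and a single pole away from the unit circle suffices for instability.

**Theorem 3 Long records**

*Let $a$ be asymptotically white and let $0<\rho<1$. For large $N$, the matrix $A$ has full column rank, and every stationary point with at least one pole in $|z|\le\rho$ or in $|z|\ge1/\rho$ has a real Jacobian eigenvalue greater than $3/2$. The starting points from which (3) converges to such a model have measure zero.*

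So, from almost every start, the algorithm can deliver only nearly undamped modes on a sufficiently long noisy record of a stable system.

### B. Preliminaries

Let $x=\phi v$ and $x'=\phi'v$, with $\phi$ and $\phi'$ continuous on the circle. Then $y^tAx=\langle\bar\phi a,yv\rangle$ and $y^tEx=\langle(\bar\phi+\phi)r,yv\rangle$. Since $D_v$ is the Gram matrix of the shifts of $v$, it follows that
$$\begin{aligned}
x^tMx'&=\langle P_v(\bar\phi a),\,P_v(\bar\phi'a)\rangle,\\
x^tCx'&=\langle P_v(\bar\phi a),\,P_v((\bar\phi'+\phi')r)\rangle,\\
x^tKx'&=\langle P_v((\bar\phi+\phi)r),\,P_v((\bar\phi'+\phi')r)\rangle,\\
x^tD_lx'&=\langle\phi r,\phi'r\rangle .
\end{aligned} \tag{12}$$

**Lemma 1 No model of fixed order fits filtered white noise**

*Let $e$ be asymptotically white. Let $\phi$ and $\psi$ range over a compact set, in the supremum norm, of continuous functions with real Fourier coefficients. Then, uniformly in $\phi$, $\psi$ and all nonzero $v\in\mathbb R^q$,*
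$$\langle\phi e,\psi e\rangle=(\langle\phi,\psi\rangle+o(1))\|e\|^2,\qquad \|(I-P_v)(\phi e)\|=o(\|e\|).$$

*Proof:* By compactness, uniform approximation and linearity, it suffices to treat powers of $z$. The first claim is then the definition. For the second, $z^je$ differs by $o(\|e\|)$ from its restriction to the indices $0,\dots,N-1$, which is again asymptotically white. So we may take $\phi=1$.

Let $h\in\mathbb R^N$ be a unit vector with $P_vh=0$. Fix $L>n$, and let $X_h$ and $X_e$ be the Hankel matrices of $h$ and $e$ with $L$ columns. The matrix $X_h$ annihilates $z^iv$ for $0\le i<L-n$, so its rank is at most $n$. Its Frobenius norm is at most $\sqrt L$, so its singular values sum to at most $\sqrt{nL}$. By whiteness,
$$X_e^tX_e=\|e\|^2(I+o(1)),\qquad \operatorname{tr}(X_h^tX_e)=L\langle h,e\rangle+o(\|e\|).$$
Therefore $|\langle h,e\rangle|\le(\sqrt{n/L}+o(1))\|e\|$, uniformly in $h$ and $v$. As $L$ is arbitrary, the claim follows. □

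We also use Kronecker's theorem [10, Chapter 1]. Let $\ell_2^+$ denote the real square summable sequences on $t\ge0$. If the Hankel matrix of $h\in\ell_2^+$ has finite rank $m$, its kernel is $w\ell_2^+$. Here $w$, the minimal polynomial of $h$, is monic of degree $m$ with all zeros in $|z|<1$. For any such polynomial, with $\tilde w(z)=z^mw(1/z)$,
$$\ell_2^+\ominus w\ell_2^+=\{\pi/\tilde w:\ \pi\text{ a real polynomial},\ \deg\pi<m\}. \tag{13}$$
The minimal polynomial of $d$ is denoted by $v_\circ$.

### C. Proof of Theorem 2

*Step 1: The global minimizers.* We apply Lemma 1, with order $2n$, to the polynomial $vv_\circ$. It gives $\|P_{vv_\circ}a\|=\|P_{vv_\circ}e\|\to\epsilon$, uniformly in $v$. As $Av=0$ would imply $P_{vv_\circ}a=0$, the matrix $A$ has full column rank for large $N$.

At a global minimizer, $\|a-b\|\le\|e\|$. The vector $h=b-d^{(N)}$ satisfies $P_{vv_\circ}h=0$, so
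$$\|h\|^2\le2\langle e,h\rangle\le2\|(I-P_{vv_\circ})e\|\,\|h\| .$$
Hence $b\to d$. Every limit point of $v/\|v\|$ is then a recurrence for $d$, and so a multiple of $v_\circ$. Thus $v$ is damped for large $N$.

*Step 2: Limits of damped stationary points.* Take damped stationary points $v$, scaled to be monic. By compactness we may pass to a subsequence with $v\to v_\infty$, where $v_\infty$ is damped. Let $P_\infty$ be the projection onto $v_\infty\ell_2^+$.

We claim that $P_vh\to P_\infty h$ for every fixed square summable $h$. If $h=yv_\infty$ with $y$ a polynomial, this holds because $yv\to h$. If $h\perp v_\infty\ell_2^+$, it holds because
$$|\langle h,yv\rangle|=|\langle h,y(v-v_\infty)\rangle|\le\|h\|\,\|yv\|\max_{|z|=1}|1-v_\infty/v| .$$
Linearity and density prove the claim.

Put $r_\infty=P_\infty d=v_\infty l_\infty$ and $b_\infty=d-r_\infty$. By Lemma 1,
$$r=r_\infty+e+o(1),\qquad b=b_\infty+o(1)$$
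in norm. Since $e$ is bounded and its largest entry tends to zero, it tends weakly to zero. Writing $lx=(x/v)r$ in (2), we obtain $\langle b_\infty,z^jl_\infty\rangle=0$ for $0\le j\le n$. As a sequence in $j$, these numbers obey the recurrence $v_\infty$, so they vanish for all $j\ge0$.

*Step 3: The limit is the true system.* We use the classical zero count of rational $H_2$ approximation. Let $w$ be the minimal polynomial of $b_\infty$, of degree $m$. Step 2 says that $l_\infty\in w\ell_2^+$. So $r_\infty$ vanishes at the $n+m$ zeros of $v_\infty w$, counted with multiplicity.

On the other hand, $r_\infty=d-b_\infty$ is orthogonal to $v_\circ w\ell_2^+$. By (13), it is a rational function whose numerator has degree less than $n+m$. Hence $r_\infty=0$ and $v_\infty=v_\circ$. For the whole sequence we conclude that
$$v\to v_\circ,\qquad b\to d,\qquad r=e+o(1).$$

*Step 4: The limiting matrices.* By (13), there are polynomials $x_1,\dots,x_n$ of degree less than $n$ for which the functions $g_j=x_j/\tilde v_\circ$ are orthonormal and satisfy $\Gamma^2g_j=\sigma_j^2g_j$.

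Put $\phi_j=x_j/v_\circ$ and $\theta=v_\circ/\tilde v_\circ$. Then $g_j=\theta\phi_j$, and $|\theta|=1$ on the circle. Each $\phi_j$ contains only negative powers of $z$. Consequently,
$$\langle\phi_i,\phi_j\rangle=\delta_{ij},\qquad\langle\bar\phi_i,\phi_j\rangle=0,\qquad\langle\phi_j,1\rangle=0. \tag{14}$$
The functions $\theta z^i$, $i\ge0$, form an orthonormal basis of $v_\circ\ell_2^+$, and $\langle\bar\phi_jd,\theta z^i\rangle=(\Gamma g_j)_i$. The vectors $h_j=P_\infty(\bar\phi_jd)$ are therefore orthogonal, with norms $\sigma_j$.

Since $x_j/v\to\phi_j$ uniformly, we may use $\phi_j$ in (12) at the cost of an error $o(1)$. Lemma 1 and Steps 2 and 3 give
$$P_v(\bar\phi_ja)=h_j+\bar\phi_je+o(1),\qquad P_v((\bar\phi_j+\phi_j)r)=(\bar\phi_j+\phi_j)e+o(1).$$
The inner products between the $h_j$ and the noise terms tend to zero by weak convergence. Those between noise terms follow from Lemma 1 and (14). With $\Sigma=\operatorname{diag}(\sigma_j)$, the matrices of the forms (12) on $x_1,\dots,x_n$ thus satisfy
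$$M\to\Sigma^2+\epsilon^2I,\quad C\to\epsilon^2I,\quad K\to2\epsilon^2I,\quad D_l\to\epsilon^2I,\quad H\to\Sigma^2. \tag{15}$$
A basis of $W$ is given by the vectors $x_j-\gamma_jv$, where $\gamma_j=\langle(x_j/v)r,r\rangle/\|r\|^2$. By (14), $\gamma_j\to0$. By (9), the limits (15) also hold in this basis.

*Step 5: The eigenvalues.* Substituting (15) in (7) yields (11), and (15) also gives $\kappa\to\kappa_n$. This proves statement 1.

If $\epsilon<\sigma_n$, then all $\kappa_j<1/2$. The roots of (11) are then complex, of modulus $\sqrt{2\kappa_j}<1$. If $\epsilon>\sigma_n$, the two roots for $j=n$ have product $2\kappa_n>1$. Since the sequence of damped stationary points was arbitrary, these conclusions hold for all of them once $N$ is large.

Finally, $K$ is positive definite at a global minimizer by (9) and (15), so Property 1 applies. This completes the proof. □

The mechanism is visible in (15). The noise energy enters $M$ once and $K$ twice, so the momentum coefficient of the $j$th mode tends to $2\epsilon^2/(\sigma_j^2+\epsilon^2)$.

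### D. Proof of Theorem 3

By Lemma 1, $\|r-a\|=o(\|a\|)$ uniformly in $v$. In particular, $A$ has full column rank for large $N$.

Reversing the order of the entries of $a$, $u$ and $v$ commutes with (3) and inverts the poles. So we may assume that the stationary point $v$ has a real monic factor $w$ of degree one or two, with all zeros in $|z|\le\rho$. Put $\phi=1/w$ and $x=v/w$.

These functions $\phi$ form a compact set. They contain only negative powers of $z$, and $\|\phi\|\ge1$ because the first nonzero coefficient is one. For fixed real $\mu$, formulas (7) and (12) and Lemma 1 give, uniformly,
$$\frac{x^tQ(\mu)x}{\|a\|^2}=\|(\mu-1)\bar\phi-\phi\|^2-\mu\|\phi\|^2+o(1)=(\mu-1)(\mu-2)\|\phi\|^2+o(1).$$
The vector $x-\gamma v$ lies in $W$ for $\gamma=\langle\phi r,r\rangle/\|r\|^2=o(1)$. By (9), it obeys the same estimate. Hence $Q(3/2)$ takes a negative value on $W$, and Step 3 of the proof of Theorem 1 supplies the eigenvalue.

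To apply Property 1, take $v=z^n$. For unit vectors $x$ and $\phi=x/z^n$, we have $x^tKx=(\|\phi+\bar\phi\|^2+o(1))\|a\|^2$ and $\|\phi+\bar\phi\|^2\ge2$. So $K$ is positive definite there for large $N$. □

## IV. Three variations on the algorithm

### A. More inner steps lower the threshold

It is suggested in [1] that one might take $t>1$ steps of inverse iteration before updating the weights. The derivation of (8) shows that the inner errors then satisfy
$$Mx^{(i+1)}=D_lx^{(i)}+(C+C^t)x^{[k]}-Kx^{[k-1]},$$
with $x^{(0)}=x^{[k]}$ and $x^{[k+1]}=x^{(t)}$. In the limit (15), the $j$th component obeys
$$x^{[k+1]}=\kappa_j^{\,t}x^{[k]}+2s_j(x^{[k]}-x^{[k-1]}),\qquad s_j=\kappa_j+\kappa_j^2+\dots+\kappa_j^{\,t} .$$
The characteristic quadratic is positive at $\pm1$, so its roots lie in the open unit disk exactly when $2s_j<1$. The threshold for $\epsilon$ therefore decreases strictly with $t$, from $\sigma_n$ towards $\sigma_n/\sqrt2$.

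### B. Recomputing the left vector

The momentum arises because $u$ in (4) is formed with the previous weight $D_{v_-}$. It disappears if we iterate $v^{[k+1]}=\Psi(v^{[k]},v^{[k]})$. Recomputing $u$ in this way is not a new idea. It is implicit in [1, equation (14)], and the scheme of Leedan and Meer [11] does the same.

Setting $x^{[k-1]}=x^{[k]}$ in (6) gives the Jacobian $I-M^{-1}H$ on $W$. Under the assumptions of Theorem 2, its eigenvalues at the optimum tend to $\kappa_1,\dots,\kappa_n$. This version therefore has the rate predicted in [1], and for every finite $\epsilon>0$ the optimum attracts it when $N$ is large.

### C. A shift that works for all data

**Theorem 4 Shifted inverse iteration**

*Let $A$ be any Hankel matrix of full column rank. Consider*
$$l^{[k]}=D_{v^{[k]}}^{-1}Av^{[k]},\qquad v^{[k+1]}=\bigl(A^tD_{v^{[k]}}^{-1}A+4D_{l^{[k]}}\bigr)^{-1}D_{l^{[k]}}v^{[k]} .$$
*Its fixed directions are the stationary points of $f$. A stationary point is attracting if $H$ is positive definite on $W$, and unstable if $H$ has a negative eigenvalue.*

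*Proof:* Put $G=M+4D_l$. After multiplication by five, the map is
$$v\mapsto5G^{-1}D_lv=v-\tfrac12G^{-1}\nabla f(v).$$
If $Gv=\alpha D_lv$, multiplication by $v^t$ gives $\alpha=5$. So the fixed directions are the stationary points.

At such a point, the Jacobian is $I-G^{-1}H$, which preserves $W$ by (9). Its eigenvalues are real. By (10),
$$H\preceq2M+2K-D_l\preceq2M+7D_l\prec2G,$$
so they all exceed $-1$. If $H$ is positive definite on $W$, the eigenvalues on $W$ are all less than one. If $H$ has a negative eigenvalue, one of them is greater than one. □

## V. Examples

Let $n=1$ and $N=2m+4$ with $m\ge1$, and take
$$a(z)=\alpha+\gamma(z^4+z^6+\dots+z^{2m+2}),\qquad\alpha,\gamma>0 .$$
At $v=z$ we have $D_v=I$, $b=\alpha$ and $l=\gamma(z^3+z^5+\dots+z^{2m+1})$. This point satisfies (2). The space $W$ is spanned by $x=1$, for which $Ax=a$ and $Ex=zl+l/z$. On $W$, therefore,
$$M=\alpha^2+m\gamma^2,\qquad K=(4m-2)\gamma^2,\qquad D_l=m\gamma^2,\qquad H=\alpha^2. \tag{16}$$
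For a general real pole $\beta$, the cost is
$$f(z-\beta)=\|a\|^2-\frac{a(\beta)^2}{S(\beta^2)},\qquad S(\xi)=1+\xi+\dots+\xi^{N-1}. \tag{17}$$

### A. Failure from almost every start

Take $m=1$ and $a=(10,0,0,0,11,0)$, so that
$$A^t=\begin{pmatrix}10&0&0&0&11\\0&0&0&11&0\end{pmatrix}.$$
With $\xi=\beta^2$, the derivative of (17) with respect to $\xi$ has the sign of
$$(10+11\xi^2)S'(\xi)-44\xi S(\xi)=10-24\xi-3\xi^2+18\xi^3+39\xi^4+11\xi^6 .$$
This is at least $19/16$ for $\xi\ge0$, as one sees by adding the tangent inequalities
$$18\xi^3\ge\tfrac{27}2\xi-\tfrac92,\qquad 21\xi^4\ge\tfrac{21}2\xi-\tfrac{63}{16},\qquad 6\xi^4\ge3\xi^2-\tfrac38 .$$
So $f$ has exactly two stationary directions.

- The global minimum is at $\beta=0$. By (16) it is nondegenerate, and $Q(\mu)=221\mu^2-363\mu+242$. Both eigenvalues have modulus $\sqrt{242/221}>1$.
- The global maximum is at $\beta=\infty$, where $f=221-121\beta^{-2}+O(\beta^{-4})$. It is nondegenerate, and unstable by Theorem 1.

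At the minimum, $K$ is positive definite by (9) and (16). By Property 1, **the algorithm fails to converge from almost every starting point**, although the cost has only one local minimum. Both stationary points are nondegenerate and all the inequalities used are strict. The conclusion thus holds for every data vector in a neighborhood of $a$.

### B. The constant 1/4 is sharp

Take $\gamma=1$ and $\alpha^2=3m-3$, with $m\ge6$. As a polynomial in $\xi$, the square $a(\beta)^2$ has degree $N-2$ and constant term $\alpha^2$. Its other coefficients are at most $2\alpha+m<\alpha^2$. By (17), $v=z$ is the unique global minimizer.

The product of its two Jacobian eigenvalues is $K/M=(4m-2)/(4m-3)>1$, so it is unstable. Meanwhile $\kappa=m/(4m-3)$ tends to $1/4$. The constant in Theorem 1 cannot be increased, even for global minimizers.

## VI. Conclusions

De Moor's inverse iteration contains a momentum term that grows with the residual. For a stable system in white noise and a long record, the optimum is locally attracting when the noise norm is below the smallest Hankel singular value, and unstable when it is above. On an open set of small problems, the algorithm almost never converges at all, so the general convergence question has a negative answer. Recomputing the left vector and adding a fixed shift restores local convergence at every nondegenerate minimum.

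Our positive results are local. Our negative results exempt a null set of starting points, and so do not decide the fate of one prescribed initialization. The boundary case $\epsilon=\sigma_n$ is not treated.

## References

[1] De Moor B., 'Total least squares for affinely structured matrices and the noisy realization problem', IEEE Trans. Signal Processing, Vol. 42, 1994.

[2] De Moor B., 'Structured total least squares and $L_2$ approximation problems', Linear Algebra Appl., Vol. 188-189, pp. 163-207, 1993.

[3] De Moor B., 'Convergence of an algorithm for the Riemannian SVD', in Open Problems in Mathematical Systems and Control Theory (eds: Blondel, Sontag, Vidyasagar, Willems), Springer, 1999.

[4] Lemmerling P., Vanhamme L., Van Huffel S., De Moor B., 'IQML-like algorithms for solving structured total least squares problems: a unified view', Signal Processing, Vol. 81, pp. 1935-1945, 2001.

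[5] Stoica P., Söderström T., 'The Steiglitz-McBride identification algorithm revisited: convergence and accuracy aspects', IEEE Trans. Automatic Control, Vol. 26, 1981.

[6] Osborne M.R., Smyth G.K., 'A modified Prony algorithm for exponential function fitting', SIAM J. Sci. Comput., Vol. 16, 1995.

[7] Bai Z., Li R.-C., Lu D., 'Sharp estimation of convergence rate for self-consistent field iteration to solve eigenvector-dependent nonlinear eigenvalue problems', SIAM J. Matrix Anal. Appl., Vol. 43, 2022.

[8] Polyak B.T., 'Some methods of speeding up the convergence of iteration methods', USSR Comput. Math. Math. Phys., Vol. 4, 1964.

[9] Lee J.D., Panageas I., Piliouras G., Simchowitz M., Jordan M.I., Recht B., 'First-order methods almost always avoid strict saddle points', Mathematical Programming, Vol. 176, 2019.

[10] Peller V.V., Hankel Operators and Their Applications, Springer, 2003.

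[11] Leedan Y., Meer P., 'Heteroscedastic regression in computer vision: problems with bilinear constraint', Int. J. Computer Vision, Vol. 37, 2000.
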